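\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hh}{\widehat{h}_c}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Short Convergence Proof for the DC Algorithm\\
Used to Estimate Individualized Decision Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi, Cui, Liu, and Pang estimate risk-aware individualized decision rules
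(IDRs) by solving a difference-of-convex (dc) program with piecewise affine
constraints. Their main theorem says that every accumulation point of their
dc algorithm is A-stationary. We give a short, self-contained proof of a
stronger statement: a feasible point that is not A-stationary has a
neighborhood that each run of the algorithm visits at most once. The proof
fixes one test point in each active polyhedron and applies continuity to
finitely many strict inequalities. It needs no estimate of the step lengths,
no subsequence, no limit of subproblems, and no alternative characterization
of A-stationarity. We also prove the same authors' formula for an optimal IDR
without the theory of normal integrands.
\end{abstract}

\noindent\textbf{Key words.} Individualized decision making, dc programming,
reverse convex constraints, A-stationarity, optimized certainty equivalent

\smallskip
\noindent\textbf{AMS subject classifications.} 65K05, 90C26, 62P10

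\section{Introduction}

A treatment that helps one patient may harm another. An individualized
decision rule (IDR) therefore chooses the treatment according to the patient's
covariates. Such rules are usually ranked by their mean outcome \cite{QM},
which says little about the risk of a poor result. Qi, Cui, Liu, and Pang
\cite{QCLP} rank them instead by a covariate-dependent version of the
optimized certainty equivalent (OCE) of Ben-Tal and Teboulle
\cite{BT86,BT07}. This note simplifies the mathematics behind their method.

\subsection{Computing an optimal IDR: the dc approach}

The sample version of the criterion in \cite{QCLP} contains indicator
functions. By passing to epigraphs and hypographs, its authors obtain a
difference-of-convex (dc) program whose feasible set is a finite union of
polyhedra. Their algorithm, a simplification of one by Pang, Razaviyayn, and
Alvarado \cite{PRA}, selects one polyhedron that is active at the current
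point and minimizes a convex upper bound of the objective over it. The main
theorem \cite[Section~4]{QCLP} states that, if the objective is bounded below,
then every accumulation point of the iterates is \emph{A-stationary}, that is,
first-order stationary on at least one of its active polyhedra.

\subsection{Existing convergence arguments}

The proof in \cite{QCLP}, which is the only published proof of that theorem
known to us, first shows that the step lengths tend to zero. It then takes a
limit of the subproblems along a subsequence and converts the result to
A-stationarity by a separate lemma.

For a fixed convex feasible set, Razaviyayn, Hong, and Luo
\cite[Theorem~1]{RHL} have a shorter argument that uses monotonicity of the
objective values in place of vanishing steps. Le Thi, Huynh, and Pham Dinh
\cite[Theorem~3.1]{LHP} argue similarly for dc algorithms without strong
convexity. Both proofs pass to the limit in the subproblems along a
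subsequence. Another route goes through Zangwill's closed algorithmic maps
\cite{Zangwill}; see \cite{LWLZ} for its use in majorization-minimization.

The closest antecedent of our argument is older. Polak \cite{Polak68,Polak71}
observed that a descent method cannot accumulate at a point near which every
step lowers the cost by a fixed amount. That principle is his, and the
majorization inequality \eqref{eq:descent} below is the standard one, used in
\cite{RHL,LHP}. We borrow these two ideas, but invoke no theorem from the
works just cited.

\subsection{Contributions and organization}

Our contribution is to show that, for the algorithm of \cite{QCLP}, descent of
Polak's kind can be read directly from the negation of A-stationarity. The
polyhedra in the subproblems come from a fixed finite list, so a test point
chosen in one of them is feasible whenever that polyhedron is selected. There
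is then no need to know where the next iterate lies.
Section~\ref{sec:dc} gives the resulting proof of the full theorem
(Theorem~\ref{thm:main}), compares it with the arguments above, and derives a
bound that is uniform over all runs. Section~\ref{sec:idr}, which is
independent of Section~\ref{sec:dc}, gives an elementary proof of the formula
in \cite{QCLP} for an optimal IDR.

\section{Convergence of the DC Algorithm}\label{sec:dc}

\subsection{The program and A-stationarity}

Let $f:\R^n\to\R$ be convex, let $g:\R^n\to\R$ be convex and continuously
differentiable, and let $S\subseteq\R^n$ be a polyhedron (called $X$ in
\cite{QCLP}). Given affine functions
$\ell_{ik}(x)\triangleq (b^{ik})^Tx+\beta_{ik}$, the program is
\begin{equation}\label{eq:program}
\begin{array}{ll}
\displaystyle\operatorname*{minimize}_{x\in S} & h(x)\triangleq f(x)-g(x)\\[6pt]
\text{subject to} &
\ell_i(x)\triangleq\displaystyle\max_{1\le k\le J_i}\ell_{ik}(x)\ \ge\ 0,
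\qquad i=1,\dots,m.
\end{array}
\end{equation}
As noted in \cite{QCLP}, this format covers any constraint
$\max_r p_r-\max_k q_k\le0$ with finitely many affine $p_r$ and $q_k$: write
it as $\max_k(q_k-p_r)\ge0$ for each $r$.

The feasible set $F$ of \eqref{eq:program} is closed. A finite convex function
is continuous and directionally differentiable; hence so is $h$, and
$h'(x;v)=f'(x;v)-\nabla g(x)^Tv$. For a tuple $j=(j_1,\dots,j_m)$ with
$1\le j_i\le J_i$ and a point $z\in\R^n$, put
\begin{align*}
P_j&\triangleq\{\,x\in S\mid \ell_{ij_i}(x)\ge0\text{ for all }i\,\},\\
\cJ(z)&\triangleq\{\,j\mid \ell_{ij_i}(z)=\ell_i(z)\text{ for all }i\,\},
\qquad
\cI(z)\triangleq\{\,i\mid\ell_i(z)=0\,\}.
\end{align*}
The set $\cJ(z)$ of \emph{active tuples} is finite and nonempty. Every $P_j$
is contained in $F$, and $z\in P_j$ whenever $z\in F$ and $j\in\cJ(z)$.

Let $\cT(\bar x;S)$ denote the tangent cone of $S$ at $\bar x$. It consists of
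the limits of quotients $(z^k-\bar x)/\tau_k$ with $S\ni z^k\to\bar x$ and
$\tau_k\downarrow0$.

\begin{definition}[{\cite[Section~4]{QCLP}}]
A point $\bar x\in F$ is \emph{A-stationary} if there is $j\in\cJ(\bar x)$
such that $h'(\bar x;v)\ge0$ for every $v$ in the cone
\[
\cT^j(\bar x)\triangleq\{\,v\in\cT(\bar x;S)\mid
(b^{ij_i})^Tv\ge0\text{ for all }i\in\cI(\bar x)\,\}.
\]
\end{definition}

The vectors in this cone are feasible directions: for $\bar x\in F$,
$j\in\cJ(\bar x)$, and $v\in\cT^j(\bar x)$,
\begin{equation}\label{eq:feasible}
\bar x+\tau v\in P_j\quad\text{for all sufficiently small }\tau>0.
\end{equation}
Indeed, $P_j$ is defined by finitely many inequalities $a^Tx\ge r$, all valid
at $\bar x$. Those that are strict at $\bar x$ survive a short step. Those
that are binding satisfy $a^Tv\ge0$. For an inequality of $S$, this is because
every quotient above satisfies it. The inequality $\ell_{ij_i}\ge0$ is binding
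only when $i\in\cI(\bar x)$, and then the condition is part of the definition
of $\cT^j(\bar x)$.

\subsection{The algorithm and its convergence}

Fix $c>0$ and define
\[
\hh(y;z)\triangleq f(y)-g(z)-\nabla g(z)^T(y-z)+\frac c2\,\|y-z\|^2 .
\]

\noindent\rule{\textwidth}{0.8pt}

\noindent The dc algorithm of \cite{QCLP}.

\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Initialization.} Take any $x^0\in F$.

\smallskip
\noindent\textbf{Iteration $\nu=0,1,2,\dots$} Select any
$j^\nu\in\cJ(x^\nu)$, and let $x^{\nu+1}$ minimize $\hh(\,\cdot\,;x^\nu)$
over $P_{j^\nu}$.

\noindent\rule{\textwidth}{0.8pt}

\medskip
If $x^\nu\in F$, then the polyhedron $P_{j^\nu}$ contains $x^\nu$, so the
strongly convex subproblem has a unique solution, which again lies in $F$.
Thus the algorithm is well defined. We call any sequence $\{x^\nu\}$ that it
can generate a \emph{run}.

\begin{theorem}\label{thm:main}
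If $\bar x\in F$ is not A-stationary, then $\bar x$ has an open neighborhood
$U$ such that, in every run, $x^\nu\in U$ for at most one index $\nu$.
Consequently, every accumulation point of a run is an A-stationary point of
\eqref{eq:program}.
\end{theorem}

\begin{proof}
Since $g$ is convex, $h\le\hh(\,\cdot\,;z)$, with equality at $z$. So in every
run
\begin{equation}\label{eq:descent}
h(x^{\nu+1})\ \le\ \hh(x^{\nu+1};x^\nu)\ \le\ \hh(y;x^\nu)
\qquad\text{for all }y\in P_{j^\nu},
\end{equation}
and the choice $y=x^\nu$ shows that $h(x^\nu)$ is nonincreasing.

For each $j\in\cJ(\bar x)$, the hypothesis provides $v\in\cT^j(\bar x)$ with
$h'(\bar x;v)<0$. By \eqref{eq:feasible} and the expansion
\[
\hh(\bar x+\tau v;\bar x)=h(\bar x)+\tau\,h'(\bar x;v)+o(\tau),
\]
a small $\tau>0$ gives a point $y^j\triangleq\bar x+\tau v\in P_j$ with
$\hh(y^j;\bar x)<h(\bar x)$. As $\cJ(\bar x)$ is finite, there is a number
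$\gamma$ such that
\begin{equation}\label{eq:gap}
\hh(y^j;z)\ <\ \gamma\ <\ h(z)\qquad\text{for all }j\in\cJ(\bar x)
\end{equation}
holds at $z=\bar x$. By continuity, \eqref{eq:gap} holds for all $z$ in an
open neighborhood $U$ of $\bar x$. Shrink $U$ so that every strict inequality
$\ell_{ik}(\bar x)<\ell_i(\bar x)$ also persists on it. Then
$\cJ(z)\subseteq\cJ(\bar x)$ for all $z\in U$.

If $x^\nu\in U$, then $j^\nu\in\cJ(\bar x)$, and \eqref{eq:descent} and
\eqref{eq:gap} give
\[
h(x^\mu)\ \le\ h(x^{\nu+1})\ \le\ \hh(y^{j^\nu};x^\nu)\ <\ \gamma
\qquad\text{for all }\mu>\nu .
\]
Since $h>\gamma$ on $U$, the run never returns to $U$. Finally, an
accumulation point lies in the closed set $F$, and each of its neighborhoods
is visited infinitely often. It must therefore be A-stationary.
\end{proof}

\begin{remark}
The last assertion of Theorem~\ref{thm:main} is the theorem of \cite{QCLP},
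for the same algorithm and with arbitrary selection of active tuples. That
paper also assumes that $\nabla g$ is Lipschitz continuous and that $h$ is
bounded below on $S$; neither assumption was used here. The positivity of $c$
served only to make the subproblems uniquely solvable. The same proof applies
to $c=0$, with any choice of minimizers, whenever minimizers exist.
\end{remark}

\subsection{Comparison and a uniform bound}

The argument in \cite{QCLP} has six steps:
\begin{enumerate}
\item[(i)] a decrease of $h$ by at least $\frac c2\|x^{\nu+1}-x^\nu\|^2$ at
each iteration;
\item[(ii)] the deduction, from the lower bound on $h$, that
$\|x^{\nu+1}-x^\nu\|\to0$;
\item[(iii)] the extraction of a convergent subsequence on which $j^\nu$ is
constant;
\item[(iv)] a passage to the limit $x^\infty$ in the optimality inequality of
the subproblems;
\item[(v)] the removal of the term $\frac c2\|x-x^\infty\|^2$, which survives
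that limit (a routine step left implicit there);
\item[(vi)] a lemma that discards the inactive constraints of the limiting
convex program and identifies its optimality condition with A-stationarity.
\end{enumerate}
Steps (i)--(iv) do not occur in our proof; finiteness and continuity are used
only to choose $\gamma$ and $U$. Steps (v) and (vi) reduce to the choice of
one short step $\tau$.

The argument of \cite{RHL} can also be adapted to \eqref{eq:program} by
freezing the tuple along a subsequence. That adaptation is short and already
avoids (i) and (ii), so our saving over it is smaller. It still requires (iii)
and (iv), followed by a first-order argument for the limiting program, and it
treats one run at a time. Our neighborhood $U$ is built from the problem data
before any run is considered, which gives the following bound at once.

\begin{corollary}
Let $K\subseteq F$ be a compact set containing no A-stationary point. There is
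an integer $N$ such that every run has $x^\nu\in K$ for at most $N$ indices
$\nu$, whatever the starting point and the selected tuples.
\end{corollary}

\begin{proof}
Cover $K$ by finitely many of the neighborhoods given by
Theorem~\ref{thm:main}, and let $N$ be their number.
\end{proof}

\section{The Optimal IDR for a Decomposable Space}\label{sec:idr}

At the population level, Propositions~6 and~8 of \cite{QCLP} (numbered as in
the arXiv version) identify an optimal IDR. They are derived there from the
interchange theorem for normal integrands \cite[Theorem~14.60]{RW}. We show
that the monotonicity of the utility function makes this machinery
unnecessary.

\subsection{Definitions}

Let the covariate $X$ have law $\PP_X$ on $\cX$, let the treatment $A$ range
over a finite set $\cA$, and let the outcome satisfy $|\cZ|\le B$ almost
surely. Each treatment is assumed to have positive conditional probability
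given $X$. We may therefore choose the conditional law $Q(dz\mid x,a)$ of
$\cZ$ to be concentrated on $[-B,B]$ for every $(x,a)$. An IDR is a measurable
map $d:\cX\to\cA$. The symbol $\E^d$ denotes expectation when $X$ has law
$\PP_X$ and $\cZ$ has conditional law $Q(\,\cdot\mid X,d(X))$.

Let $u:\R\to[-\infty,\infty)$ be nondecreasing, with $u(0)=0$ and $u(t)\le t$
for all $t$. Every utility function admitted in \cite{QCLP} has these
properties. For a linear space $\cF$ of $\PP_X$-integrable functions, the
criterion to be maximized over $d$ is
\[
\cO^d_{(u,\cF)}(\cZ)\triangleq\sup_{\alpha\in\cF}\,
\E^d\big[\alpha(X)+u(\cZ-\alpha(X))\big].
\]
The integrand is at most $B$, so the expectation exists in $[-\infty,B]$. Put
\[
\psi(x,a,s)\triangleq s+\int u(z-s)\,Q(dz\mid x,a)\ \le\ B,
\qquad
V(x,a)\triangleq\sup_{s\in\R}\psi(x,a,s).
\]
Thus $V(x,a)$ is the conditional OCE of $\cZ$ given $X=x$ and $A=a$.

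The space $\cF$ is \emph{decomposable} if a member remains a member after it
is replaced, on a measurable set of finite measure, by a bounded measurable
function. Taking that set to be $\cX$ shows that a decomposable $\cF$ contains
every bounded measurable function.

\subsection{Interchange of supremum and expectation}

The proof below takes running maxima over a countable family, a standard
device from the construction of essential suprema; see the appendix of
\cite{FS}.

\begin{proposition}
Suppose that $\cF$ contains every measurable real function with finitely many
values, as it does when it is decomposable. Then
\[
\cO^d_{(u,\cF)}(\cZ)=\E\,V(X,d(X))\qquad\text{for every IDR }d.
\]
Moreover, there is an IDR $d^*$ with
$d^*(x)\in\operatorname*{argmax}_{a\in\cA}V(x,a)$ for all $x$, and every such
IDR is optimal.
\end{proposition}

\begin{proof}
Since $u$ is nondecreasing, $\psi(x,a,q)\ge\psi(x,a,s)-(s-q)$ whenever
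$q\le s$. Hence $V(x,a)$ is the supremum of $\psi(x,a,q)$ over rational $q$;
in particular, $V$ is measurable. Conditioning on $X$ gives
\[
\cO^d_{(u,\cF)}(\cZ)=\sup_{\alpha\in\cF}\E\,\psi(X,d(X),\alpha(X))
\ \le\ \E\,V(X,d(X)).
\]
For the reverse inequality, list the rationals as $q_1,q_2,\dots$ with
$q_1\le-B$, so that $\psi(x,a,q_1)\ge q_1$. Let $\alpha_k(x)$ be the first of
$q_1,\dots,q_k$ at which $\psi(x,d(x),\cdot\,)$ is largest among these $k$
numbers. Then $\alpha_k$ is measurable and takes finitely many values, so it
belongs to $\cF$. The numbers $\psi(x,d(x),\alpha_k(x))$ lie in $[q_1,B]$ and
increase to $V(x,d(x))$. Bounded convergence now gives equality.

Finally, order $\cA$ and let $d^*(x)$ be the first maximizer of
$V(x,\cdot\,)$. This rule is measurable. Any IDR that maximizes $V$ pointwise
also maximizes $\E\,V(X,d(X))$, and hence is optimal.
\end{proof}

\end{document}
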